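\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Gaussian-Width Regret Bounds\\ for Offline-to-Online Linear Bandits}
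\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in stochastic linear bandits with offline data. Chandak, Tkachuk, Tan and Szepesv\'ari recently showed that, up to logarithmic factors, the optimal regret on the unit ball of $\R^d$ is $k\sqrt T$ when the offline data leave $k$ directions uncovered, and $dT/\sqrt{T+\Toff}$ when $\Toff$ offline samples cover all directions evenly. We give a simpler proof of this result, for the same algorithm and the same hard instances. For the upper bound, a determinant-maximizing design replaces their construction on spherical caps. For the lower bound, a posterior-mean calculation replaces stopping times and divergence inequalities. The new upper bound holds for every compact subset of the ball. On the ball itself, the two arguments determine the minimax regret for every offline spectrum up to one logarithmic factor.
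\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner plays actions $A_1,\dots,A_T$ from a set $\cA\subset\R^d$ and sees a noisy value of $\ip{A_t,\theta_*}$ after each one. The vector $\theta_*$ is hidden. Performance is measured by \emph{regret}, the mean reward lost relative to always playing the best action.

In the \emph{offline-to-online} problem, the learner starts with $\Toff$ earlier observations of the same environment. Suppose that $\cA$ is the unit ball and that these observations determine $\theta_*$ accurately in all but $k$ directions. The analyses of \citet{vijayan} and \citet{ckt} then lead to regret of order $\sqrt{dkT}$. \citet{source} showed that the correct order is $k\sqrt T$. Their main result (Theorems~5.1 and~5.2 and Corollary~5.1 there) states that a phased elimination algorithm, GW-OOPE, attains this rate up to logarithmic factors and that no algorithm does better. It also identifies the rate $dT/\sqrt{T+\Toff}$ under even coverage.

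Each half of their proof, which is the only one we know of, rests on a tailored construction. The upper bound treats the near-optimal actions as a spherical cap. It builds a design from symmetric pairs of actions in tangent directions at the optimum, shows that the radius of the cap cancels, and carries out a separate accuracy calculation for each coverage regime. The lower bound introduces a stopping time for each coordinate, truncates the loss at that time, and compares the stopped processes by Pinsker's inequality.

Our main observation is that neither construction is needed. The shape of the active set is irrelevant to the upper bound: on any subset of the ball, it suffices to choose $n+1$ actions that maximize a determinant and discard one of them. For the lower bound, the posterior mean of each unknown sign is a hyperbolic tangent, and the inequality $\tanh^2x\le x\tanh x$ bounds its second moment. Table~\ref{tab:compare} compares the two proofs. Our contributions are as follows.
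\begin{enumerate}
\item We prove one regret bound for GW-OOPE that contains both coverage regimes and holds for every compact subset of the unit ball. Its logarithmic factors are no larger than those of \citet{source}.
\item We give a direct proof of their lower bound, with the same parameter set and the same constant.
\item As a by-product, we obtain upper and lower bounds on the ball that match up to a logarithmic factor for arbitrary offline coverage, which they leave open.
\end{enumerate}

Section~\ref{sec:setting} fixes the model, Section~\ref{sec:design} states two deterministic lemmas on designs, and Section~\ref{sec:regret} contains the algorithm and the regret bounds. The appendix has the related work and complete proofs. Beyond elementary linear algebra and probability, we cite only Gaussian concentration, which validates the confidence radius built into the algorithm.

\begin{table}[t]
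\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Step} & \textbf{\citet{source}} & \textbf{This paper}\\
\midrule
Elimination & Gaussian concentration and induction & The same\\
Size of a phase & Explicit design on a cap of the ball & Determinant maximizer on any set\\
Sum over phases & Three accuracy calculations & One calculation\\
Lower bound & Stopping times, truncation, KL chain rule, Pinsker & Bayes' rule and Cauchy--Schwarz\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Problem Setting: Linear Bandits with a Fixed Offline Design}\label{sec:setting}

We use the model of \citet{source}. The action set $\cA\subset\R^d$ is nonempty and compact. The offline data consist of deterministic actions $a^{\mathrm{off}}_j\in\cA$ and their rewards $R^{\mathrm{off}}_j$, for $j\in[\Toff]$. The learner then plays $T\ge1$ online rounds, choosing $A_t\in\cA$ and observing $R_t$. Each reward, offline or online, is the inner product of the action with $\theta_*$ plus a standard Gaussian variable independent of everything that precedes it.

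Let $a_*$ be an optimal action. The \emph{gap} of $a$ is $\ip{a_*-a,\theta_*}$, and $\cA(\eta)$ is the set of actions with gap at most $\eta$. All gaps are assumed to be at most $2$, as is the case when $\cA\subseteq B_2^d$ and $\norm{\theta_*}_2\le1$. The regret is
\[
\Reg=\sum_{t=1}^T\ip{a_*-A_t,\theta_*}\le 2T .
\]

A \emph{design} $N$ on $\cX\subset\R^d$ is a finite, possibly empty, multiset of points of $\cX$. Its size is $|N|$ and its matrix is $V(N)=\sum_{x\in N}xx^\top$. The matrix $\Voff$ of the offline actions is assumed invertible, with eigenvalues $0<\nu_1\le\dots\le\nu_d$. We put
\[
1/\nu_{d+1}=0,\qquad \tau_k=\sum_{i=k+1}^d\frac1{\nu_i}\quad(0\le k\le d).
\]

\begin{definition}[Spectral coverage regimes, \citealp{source}]\label{def:coverage}
Let $\cA\subseteq B_2^d$. The offline data are \emph{equally-covered} if $\nu_1\ge c\Toff/d$ for a fixed constant $c\in(0,1]$. For $k\in[d]$, they are \emph{$k$-uncovered} if $\nu_k\le1$ and $\nu_i\ge(d-k)T/k$ for all $i>k$.
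\end{definition}

\section{Prediction Error under Exact Designs}\label{sec:design}

A least-squares estimate with fixed design matrix $H\succ0$ has error distributed as $H^{-1/2}g$, where $g\sim\cN(0,I_d)$. GW-OOPE measures the resulting prediction error on a compact set $\cX$ by the confidence radius
\[
\zeta_\beta(\cX,H)=\E\max_{a\in\cX}\ip{a,H^{-1/2}g}+\beta\,\sigma(\cX,H),
\qquad
\sigma(\cX,H)=\max_{a\in\cX}\norm{a}_{H^{-1}} .
\]
The first term is the Gaussian width of $H^{-1/2}\cX$, and $\sigma^2$ is the largest prediction variance. We need to know how many samples from $\cX$ make this radius small.

Throughout this section, $\cX\subseteq B_2^d$ is nonempty and compact, $M\succ0$ has eigenvalues $\mu_1\le\dots\le\mu_d$, we set $1/\mu_{d+1}=0$, and $k\in\{0,\dots,d\}$ is arbitrary. The first lemma reduces the width to the variance. It follows by applying Cauchy--Schwarz separately to the $k$ weakest eigendirections of $H$ and to the others.

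\begin{lemma}[Width from variance]\label{lem:width}
For all $H\succeq M$ and $\beta\ge0$,
\[
\zeta_\beta(\cX,H)\le(\sqrt k+\beta)\,\sigma(\cX,H)+\Big(\sum_{i>k}1/\mu_i\Big)^{1/2}.
\]
\end{lemma}

Because the split uses the eigenvectors of $H$, the online design does not have to be aligned with the directions that $M$ covers poorly. Any design with small variance will do, and determinant maximization provides one.

\begin{lemma}[Exact design with small variance]\label{lem:design}
Let $n\ge0$ be an integer such that
\[
s=\frac{k}{n+1}+\frac1{\mu_{k+1}}\le\frac12 .
\]
Then some design $N$ on $\cX$ of size $n$ satisfies $\sigma(\cX,M+V(N))^2\le2s$.
\end{lemma}

This design has integer counts from the start. There is no rounding step, and hence no additive term in $d$ in the regret.

\section{Regret Minimization with Offline Data}\label{sec:regret}

Algorithm~\ref{alg} is GW-OOPE, as defined by \citet{source}. It uses auxiliary Gaussian noise to divide the offline information into $m$ equal parts, one per phase. Each phase plays the smallest design that reaches its target accuracy, and then removes the actions that are clearly suboptimal.\footnote{Such a design always exists. Apply Lemmas~\ref{lem:width} and~\ref{lem:design} with $k=d$, in which case their proofs do not use $\cX\subseteq B_2^d$.}

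\begin{algorithm}[t]
\caption{GW-OOPE \citep{source}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cA$, offline data, $T\ge1$, $\delta\in(0,1)$
\STATE $m\gets\max\{1,\lceil\log_2T\rceil\}$, \ $M\gets\Voff/m$, \ $b\gets\sum_jR_j^{\mathrm{off}}a_j^{\mathrm{off}}$, \ $\cA_1\gets\cA$
\STATE Draw independent $z_1,\dots,z_m\sim\cN(0,M)$ and let $\bar z$ be their average
\STATE For $\ell\in[m]$ set $b^\ell\gets b/m+z_\ell-\bar z$, \ $\eps_\ell\gets2^{-\ell}$, \ $\beta_\ell\gets\sqrt{2\log(4\ell^2/\delta)}$
\FOR{$\ell=1,\dots,m$}
\STATE If $\cA_\ell$ is a singleton, \textbf{break}
\STATE Let $N_\ell$ be a smallest design on $\cA_\ell$ with $\zeta_{\beta_\ell}(\cA_\ell,M+V(N_\ell))\le\eps_\ell$
\STATE $n_\ell\gets|N_\ell|$, \ $H_\ell\gets M+V(N_\ell)$
\STATE If fewer than $n_\ell$ rounds remain, \textbf{break}
\STATE Play $N_\ell$ and set $\hat\theta_\ell\gets H_\ell^{-1}\big(b^\ell+\sum_{t\text{ in phase }\ell}R_tA_t\big)$
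\STATE $\cA_{\ell+1}\gets\{a\in\cA_\ell:\max_{a'\in\cA_\ell}\ip{a'-a,\hat\theta_\ell}\le4\eps_\ell\}$
\ENDFOR
\STATE In all remaining rounds, play an action of the latest active set that is best under the latest estimate (any action if there is no estimate)
\end{algorithmic}
\end{algorithm}

Let $n_\ell^\star\in[0,\infty]$ be the least size of a design $N$ on $\cA(4\eps_\ell)$ with $\zeta_{\beta_\ell}(\cA(12\eps_\ell),M+V(N))\le\eps_\ell$. For $0\le k\le d$, define
\begin{equation}\label{eq:gamma}
\gamma_k=(\sqrt k+\beta_m)\sqrt{2\Big(\frac kT+\frac m{\nu_{k+1}}\Big)}+\sqrt{m\tau_k}\,.
\end{equation}

\begin{theorem}[GW-OOPE upper bound]\label{thm:upper}
With probability at least $1-\delta$, GW-OOPE satisfies both of the following.
\begin{enumerate}
\item[(a)] If $\cA\subseteq B_2^d$, then $\displaystyle\Reg\le50\,T\min_{0\le k\le d}\gamma_k$.
\item[(b)] For any compact $\cA$, $\displaystyle\Reg\le12\sum_{\ell=1}^m\eps_\ell\min\{n_\ell^\star,T\}+2T\min\{\eps_m,\zeta_{\beta_m}(\cA(12\eps_m),M)\}$.
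\end{enumerate}
\end{theorem}

All the rates below come from part~(a). Part~(b) is Theorem~5.1 of \citet{source}, from which their cap construction starts. We do not use it, and include it because it takes only a few more lines.

\subsection{Regret Lower Bounds}

Let $\cA=B_2^d$, and rotate coordinates so that $\Voff=\operatorname{diag}(\nu_1,\dots,\nu_d)$. Our lower bounds all come from one inequality.

\begin{lemma}[Bayes regret on a hypercube]\label{lem:cube}
Let $\alpha\in[0,\infty)^d$ and $\theta=(S_i\alpha_i)_{i\in[d]}$, where $S_1,\dots,S_d$ are independent uniform signs. Run any algorithm with $\theta_*=\theta$, and put
\[
u_i=\E\sum_{t=1}^TA_{t,i}^2,\qquad q_i=\min\{1,\alpha_i^2(\nu_i+u_i)\},
\]
so that $\sum_iu_i\le T$. Then, with all expectations including the signs,
\[
\E\,\Reg\ge T\Big(\norm\alpha_2-\Big(\sum_i\alpha_i^2q_i\Big)^{1/2}\Big).
\]
\end{lemma}

The hard instances of \citet{source} are defined as follows. Let $w^\star$ minimize
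\[
f(w)=\sum_{i=1}^d\sqrt{w_i}\,(4Tw_i+2)\sqrt{\nu_i+Tw_i+1}
\]
over the probability simplex. Put $f^\star=f(w^\star)$, $r=\min\{1,T/f^\star\}$ and $\Theta=\{\theta:\theta_i=\pm r\sqrt{w_i^\star}\}\subseteq B_2^d$. The next statement is their Theorem~5.2.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $\cA=B_2^d$. Every algorithm has $\E_\theta\Reg\ge\frac14\min\{T,T^2/f^\star\}$ for some $\theta\in\Theta$.
\end{theorem}

Specializing the two theorems gives their Corollary~5.1, with the upper bounds extended from the ball to its compact subsets.

\begin{corollary}[Regret for spectral coverage]\label{cor:main}
Let $\cA\subseteq B_2^d$.
\begin{enumerate}
\item[(i)] For equally-covered data, GW-OOPE with $\delta=1/(2(T+\Toff))$ satisfies
\[
\E\,\Reg\lesssim\frac{T(d+\beta_m\sqrt d)}{\sqrt{T+c\Toff/m}}=\tilde O\Big(\frac{dT}{\sqrt{T+\Toff}}\Big).
\]
If $\cA=B_2^d$ and $d\le\min\{2T,8\sqrt{3(T+\Toff)}\}$, then every algorithm has expected regret at least $dT/(32\sqrt{3(T+\Toff)})$ for some $\theta\in\Theta$.
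\item[(ii)] For $k$-uncovered data, GW-OOPE with $\delta=1/(2T)$ satisfies
\[
\E\,\Reg\lesssim\big(k+\log(2T)\big)\sqrt T .
\]
If $\cA=B_2^d$ and $k\le\min\{T,8\sqrt{3T}\}$, then every algorithm has expected regret at least $k\sqrt T/(32\sqrt3)$ for some $\theta\in\Theta$.
\end{enumerate}
\end{corollary}

The explicit bounds in Appendix~F of \citet{source} are recovered as well. Their equally-covered bound is the one in~(i). Their $k$-uncovered bound has order $(k+\sqrt k\log(2T))\sqrt T$ for $k<d$, and order $T\gamma_d$ for $k=d$.

Neither Theorem~\ref{thm:upper} nor Lemma~\ref{lem:cube} assumes a coverage regime, so they also yield the following. It is not needed for the results above.

\begin{corollary}[Regret for arbitrary coverage]\label{cor:all}
Let $\cA=B_2^d$, let $k$ be the number of indices $i\in[d]$ with $i\nu_i\le T$, and put $\Psi=k^2/T+\tau_k$. Then
\[
\frac T8\min\{1,\sqrt\Psi\}\;\le\;\inf_{\mathrm{algorithms}}\ \sup_{\norm\theta_2\le1}\E_\theta\Reg\;\lesssim\;T\min\{1,\sqrt\Psi\}\log(T+\Toff),
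\]
and GW-OOPE with $\delta=1/(2(T+\Toff))$ attains the upper bound.
\end{corollary}

\section{Conclusion}

The regret rates of \citet{source} follow from three elementary estimates: a split of the spectrum, an exchange in a determinant, and a bound on a posterior mean. The first two use no geometry beyond boundedness of the actions. The third accounts for adaptivity only through the constraint $\sum_iu_i\le T$.

We have treated cumulative regret and have not reproved the pure exploration theorems of that paper. We do not know whether the logarithmic factor in Corollary~\ref{cor:all} can be removed. In our bound it comes from the confidence level and from dividing the offline data among $m$ phases.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. No human review or formal verification is claimed.

\clearpage
\appendix
\section*{Appendix}

\section{Notation}

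\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$[n]$, $B_2^d$ & $\{1,\dots,n\}$ and the closed Euclidean unit ball\\
$\norm{x}_H$ & $\sqrt{x^\top Hx}$\\
$H\succeq M$ & $H-M$ is positive semidefinite\\
$\E_\theta$ & Expectation when $\theta_*=\theta$\\
$\lesssim$ & Inequality up to an absolute constant\\
$\tilde O$ & Order up to logarithmic factors, with the coverage constant $c$ fixed\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

We describe the closest results and the origin of each idea used in the proofs.

\paragraph{Online Regret with Offline Data.}
GW-OOPE, its Gaussian splitting, the coverage regimes and the set $\Theta$ are due to \citet{source}. Steps~1, 2 and~4 in our proof of Theorem~\ref{thm:upper} are a condensed form of their elimination analysis, which follows \citet[Chapter~22]{ls} and \citet{wkj}. \citet{vijayan} already maximize a determinant that includes the offline matrix, and bound the resulting variance through the offline spectrum. They use fractional designs, whose rounding adds $O(d^2)$ to the regret of their basic algorithm, and a union bound over actions. Lemma~\ref{lem:design} is an exact-design counterpart of their variance bound. Optimistic algorithms are analyzed by \citet{ckt} and, for biased offline data, by \citet{zhou}. Without offline data, the logarithmic factors can be removed on ellipsoids \citep{zhc} and on all compact action sets \citep{wang}.

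\paragraph{Experimental Design and Gaussian Width.}
The exchange argument in Lemma~\ref{lem:design} goes back to \citet{fedorov}. Its quantitative use for exact designs is developed by \citet{madan} and \citet{lauzhou}. The case $k=d$ of Lemma~\ref{lem:width} is the usual way to bound the width under a G-optimal design \citep[see][]{maiti}. Splitting a spectrum into a head and a tail is borrowed from the analysis of localized complexities of kernel classes \citep{mendelson,bbm}. What we add is that these two devices together bound the length of every phase of GW-OOPE.

\paragraph{Lower Bounds for Linear Bandits.}
Averaging over a hypercube of signs is the method of \citet{assouad}; see \citet{shamir} for applications to bandit linear optimization. The stopping-time proof of \citet{source} extends \citet[Theorem~24.2]{ls}. Arguments through the posterior, under Gaussian priors, appear in \citet{rt} and \citet{zdv}. The $\tanh$ formula for a sign observed in Gaussian noise is classical \citep[see][]{gsv}. We apply it to one coordinate at a time under adaptive sampling.

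\section{Proofs for Section~\ref{sec:design}}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Choose orthonormal coordinates in which $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_1\le\dots\le h_d$. Since $H\succeq M$, we have $h_i\ge\mu_i$. For $a\in\cX$, two applications of Cauchy--Schwarz give
\[
\ip{a,H^{-1/2}g}
=\sum_{i\le k}\frac{a_i}{\sqrt{h_i}}\,g_i+\sum_{i>k}a_i\,\frac{g_i}{\sqrt{h_i}}
\le\sigma(\cX,H)\Big(\sum_{i\le k}g_i^2\Big)^{1/2}+\Big(\sum_{i>k}\frac{g_i^2}{\mu_i}\Big)^{1/2}.
\]
Maximize over $a$, take expectations using Jensen's inequality, and add $\beta\sigma(\cX,H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By compactness, choose $x_0,\dots,x_n\in\cX$, with repetitions allowed, to maximize $\det G$, where $G=M+W$ and $W=\sum_{j=0}^nx_jx_j^\top$. Use orthonormal coordinates in which $G$ is diagonal with nondecreasing entries. Then $0\le W_{ii}\le G_{ii}$, $G_{ii}\ge\mu_i$ and $\Tr W\le n+1$, so
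\[
\sum_{j=0}^n\norm{x_j}_{G^{-1}}^2=\sum_{i=1}^d\frac{W_{ii}}{G_{ii}}\le k+\frac{n+1}{\mu_{k+1}}=(n+1)s .
\]
Hence one of the points, say $x_0$, has $\norm{x_0}^2_{G^{-1}}\le s$. Let $N$ consist of $x_1,\dots,x_n$, and put $H=M+V(N)=G-x_0x_0^\top$. Replacing $x_0$ by any $a\in\cX$ cannot increase the determinant. Therefore
\[
1+\norm a^2_{H^{-1}}=\frac{\det(H+aa^\top)}{\det H}\le\frac{\det G}{\det H}=\frac1{1-\norm{x_0}^2_{G^{-1}}}\le\frac1{1-s}\le1+2s. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}

\subsection{Regret Upper Bound for GW-OOPE}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call phase $\ell$ \emph{completed} if $\hat\theta_\ell$ is computed. For such a phase, put $\xi_\ell=\zeta_{\beta_\ell}(\cA_\ell,H_\ell)\le\eps_\ell$, and put $\xi_\ell=0$ otherwise. Set $n_\ell=0$ if no design $N_\ell$ is chosen.

\medskip\noindent\textbf{Step 1 (Confidence).}
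Let $y_1,\dots,y_m$ be independent $\cN(M\theta_*,M)$ vectors. Their average $\bar y$ has the law of $b/m$. It is independent of the residuals $(y_\ell-\bar y)_\ell$, which have the law of $(z_\ell-\bar z)_\ell$. Thus $(b^\ell)_\ell$ has the same law as $(y_\ell)_\ell$.

Condition on $b^1,\dots,b^{\ell-1}$ and the online observations before phase $\ell$. This fixes $\cA_\ell$, $N_\ell$ and whether the phase is completed. If it is, then $\hat\theta_\ell-\theta_*\sim\cN(0,H_\ell^{-1})$. The map $g\mapsto\max_{a\in\cA_\ell}\ip{a,H_\ell^{-1/2}g}$ is $\sigma(\cA_\ell,H_\ell)$-Lipschitz, so Lemma~\ref{lem:conc}, applied to $g$ and $-g$, shows that
\begin{equation}\label{eq:conf}
\max_{a\in\cA_\ell}|\ip{a,\hat\theta_\ell-\theta_*}|\le\xi_\ell
\end{equation}
fails with probability at most $2e^{-\beta_\ell^2/2}=\delta/(2\ell^2)$. These probabilities sum to less than $\delta$. From now on, assume \eqref{eq:conf} for all completed phases.

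\medskip\noindent\textbf{Step 2 (Elimination).}
We claim that every active set satisfies
\begin{equation}\label{eq:sandwich}
\cA(4\eps_\ell)\subseteq\cA_\ell\subseteq\cA(12\eps_\ell).
\end{equation}
This holds for $\ell=1$ because gaps are at most $2$. If it holds for a completed phase $\ell$, then $a_*\in\cA_\ell$, so by \eqref{eq:conf} the estimated gap of each active action is within $2\xi_\ell\le2\eps_\ell$ of its true gap. The phase therefore keeps all actions with gap at most $2\eps_\ell$ and none with gap above $6\eps_\ell$. This is \eqref{eq:sandwich} for $\ell+1$.

If the loop stops at a singleton, the remaining rounds play $a_*$. If it stops because phase $\ell$ does not fit, fewer than $n_\ell$ rounds remain and they play an action of $\cA_\ell$; we charge them to phase $\ell$. If phase $m$ is completed, the final action has estimated gap zero and so has true gap at most $2\xi_m$. In all cases,
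\begin{equation}\label{eq:basic}
\Reg\le12\sum_{\ell=1}^m\eps_\ell\min\{n_\ell,T\}+2T\xi_m .
\end{equation}

\medskip\noindent\textbf{Step 3 (Part (a)).}
Fix $k$, and consider a phase in which a design is chosen and $\rho=\eps_\ell/\gamma_k\ge1$. Take $n=\lfloor T/\rho^2\rfloor$. The eigenvalues of $M$ are $\nu_i/m$, so the quantity $s$ of Lemma~\ref{lem:design} is at most $\rho^2(k/T+m/\nu_{k+1})$. By \eqref{eq:gamma},
\[
(\sqrt k+\beta_m)\sqrt{2s}+\sqrt{m\tau_k}\le\rho\gamma_k=\eps_\ell .
\]
As $\beta_m\ge1$ and $\eps_\ell\le1$, this forces $s\le1/2$. Since $\beta_\ell\le\beta_m$, Lemmas~\ref{lem:design} and~\ref{lem:width} with $\cX=\cA_\ell$ give a design of size $n$ that meets the accuracy target. Hence $n_\ell\le T\gamma_k^2/\eps_\ell^2$. Summing two geometric series,
\[
\sum_{\ell=1}^m\eps_\ell\min\{n_\ell,T\}\le T\sum_{\ell:\,\eps_\ell\ge\gamma_k}\frac{\gamma_k^2}{\eps_\ell}+T\sum_{\ell:\,\eps_\ell<\gamma_k}\eps_\ell\le4T\gamma_k .
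\]
Also $\xi_m\le\gamma_k$. For $k\ge1$ this holds because $\eps_m\le1/T\le\gamma_k$. For $k=0$ it follows from Lemma~\ref{lem:width} and $\sigma(\cA_m,H_m)^2\le m/\nu_1$. Now \eqref{eq:basic} gives $\Reg\le50T\gamma_k$.

\medskip\noindent\textbf{Step 4 (Part (b)).}
The radius $\zeta_\beta(\cX,H)$ is nondecreasing in $\cX$, so \eqref{eq:sandwich} gives $n_\ell\le n_\ell^\star$. It is also nonincreasing in $H$. This is clear for $\sigma$. For the width it follows from Jensen's inequality, since for $H\succeq M$ an $\cN(0,M^{-1})$ vector is an $\cN(0,H^{-1})$ vector plus independent centered noise. Thus $\xi_m\le\min\{\eps_m,\zeta_{\beta_m}(\cA(12\eps_m),M)\}$. Substitute both bounds into \eqref{eq:basic}.
\end{proof}

\subsection{Regret Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
List all action--reward pairs, offline and then online, as $(X_j,Y_j)$, with $Y_j=\ip{X_j,\theta}+\eta_j$. Let $\cF_i$ be generated by these pairs, the internal randomness of the algorithm, and the signs other than $S_i$. Define the $\cF_i$-measurable variable
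\[
L_i=\alpha_i\sum_jX_{j,i}\Big(Y_j-\sum_{h\ne i}X_{j,h}\theta_h\Big)
=S_i\alpha_i^2\sum_jX_{j,i}^2+\alpha_i\sum_jX_{j,i}\eta_j .
\]
The rule that selects each action from the past does not involve $\theta$. The likelihood is therefore proportional to $\exp(-\frac12\sum_j(Y_j-\ip{X_j,\theta})^2)$. As a function of $S_i\in\{\pm1\}$, this is proportional to $e^{S_iL_i}$. By Bayes' rule, $\E[S_i\mid\cF_i]=\tanh L_i$. Hence
\[
\E\tanh^2L_i\le\E[L_i\tanh L_i]=\E[L_iS_i]=\alpha_i^2(\nu_i+u_i),
\]
where the last step uses that $\eta_j$ is centered and independent of $(S_i,X_j)$. Since $\tanh^2\le1$, we get $\E\tanh^2L_i\le q_i$.

The average action $\bar A=T^{-1}\sum_tA_t$ lies in $B_2^d$ and is $\cF_i$-measurable for every $i$. By Cauchy--Schwarz,
\[
\E\ip{\bar A,\theta}=\E\sum_i\bar A_i\,\alpha_i\tanh L_i\le\Big(\sum_i\alpha_i^2q_i\Big)^{1/2}.
\]
The claim follows because $\Reg=T(\norm\alpha_2-\ip{\bar A,\theta})$.
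\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $w=w^\star$ and apply Lemma~\ref{lem:cube} with $\alpha_i=r\sqrt{w_i}$. Indices with $w_i=0$ contribute nothing. For the others, put $x_i=\alpha_i\sqrt{\nu_i+Tw_i}$ and $y_i=u_i/(Tw_i)$. Then
\[
\sum_iw_ix_i\le\frac{rf^\star}{4T}\le\frac14,\qquad\sum_iw_iy_i\le1,\qquad q_i\le x_i+\frac{y_i}4 .
\]
The last inequality is trivial if $x_i\ge1$. Otherwise it follows from $q_i\le\sqrt{q_i}\le\max\{x_i,x_i\sqrt{y_i}\}$ and $x_i\sqrt{y_i}\le x_i^2+y_i/4$. Thus $\sum_i\alpha_i^2q_i\le r^2/2$. The average regret over $\Theta$ is at least $(1-1/\sqrt2)rT\ge rT/4$, and $rT=\min\{T,T^2/f^\star\}$.
\end{proof}

\subsection{Regret for Spectral Coverage}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\textbf{Upper bounds.} By Theorem~\ref{thm:upper}(a), $\E\,\Reg\le50T\min_j\gamma_j+2T\delta$. For both choices of $\delta$, the last term is dominated by the claimed bound.

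For equally-covered data, $1/\nu_1\le d/(c\Toff)$ and $\tau_0\le d^2/(c\Toff)$. Hence
\[
\min\{\gamma_0,\gamma_d\}\le\frac{\sqrt2\,(d+\beta_m\sqrt d)}{\sqrt{\max\{c\Toff/m,\,T\}}},
\]
which gives (i). For $k$-uncovered data, use $\gamma_d$ if $d<2k$. If $d\ge2k$, use $\gamma_k$, noting that $\nu_{k+1}\ge T$ and $\tau_k\le k/T$. Either way,
\[
\min_j\gamma_j\lesssim(\sqrt k+\beta_m)\sqrt{(k+m)/T}.
\]
This gives (ii), since $m+\beta_m^2\lesssim\log(2T)$ when $\delta=1/(2T)$.

\medskip\noindent\textbf{Lower bounds.} In case (i), set $k=d$. In both cases $k\le2T$. Take $w$ uniform on the first $k$ coordinates. Cauchy--Schwarz gives
\[
f^\star\le f(w)\le\frac{8T}k\sqrt{\nu_1+\dots+\nu_k+T+k}\,.
\]
The radicand is at most $3(T+\Toff)$ in case (i), because $\Tr\Voff\le\Toff$, and at most $3T$ in case (ii). So $T^2/f^\star$ is at least $dT/(8\sqrt{3(T+\Toff)})$ and $k\sqrt T/(8\sqrt3)$, respectively. By hypothesis these quantities are at most $T$, and Theorem~\ref{thm:lower} finishes the proof.
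\end{proof}

\subsection{Regret for Arbitrary Coverage}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The sequence $i\nu_i$ is increasing, so $k\nu_i\le T$ for $i\le k$, and $1/\nu_{k+1}\le(k+1)/T$. Using $k(k+1)\le2k^2$ and $1/\nu_{k+1}\le\tau_k$,
\begin{equation}\label{eq:psi}
\frac{T}{\nu_{k+1}^2}\le\frac{k+1}{\nu_{k+1}}\le\frac{k(k+1)}T+\tau_k\le2\Psi .
\end{equation}

\noindent\textbf{Upper bound.} Since $(\sqrt k+\beta_m)^2\le2\beta_m^2(k+1)$, equations \eqref{eq:gamma} and \eqref{eq:psi} give $\gamma_k\le5\beta_m\sqrt{m\Psi}$. For the stated $\delta$, we have $\beta_m\sqrt m\lesssim\log(T+\Toff)$. Moreover, $\Psi\ge\min\{1/T,1/\nu_1\}\ge2\delta$, so the failure event contributes at most $2T\delta\le T\sqrt\Psi$. Combine Theorem~\ref{thm:upper}(a) with $\Reg\le2T$.

\medskip\noindent\textbf{Lower bound.} Put $v_i=k/T$ for $i\le k$ and $v_i=1/\nu_i$ for $i>k$. Then $\sum_iv_i=\Psi$ and $v_i\nu_i\le1$, and \eqref{eq:psi} gives $Tv_i^2\le2\Psi$ for every $i$. Take $\alpha_i=\lambda\sqrt{v_i}$ with $\lambda=\min\{1/4,\Psi^{-1/2}\}$. Then $\norm\alpha_2=\lambda\sqrt\Psi\le1$ and
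\[
\sum_i\alpha_i^2q_i\le\lambda^4\sum_iv_i^2(\nu_i+u_i)\le3\lambda^4\Psi .
\]
By Lemma~\ref{lem:cube}, the Bayes regret is at least $T\lambda\sqrt\Psi\,(1-\sqrt3\lambda)\ge\frac T8\min\{1,\sqrt\Psi\}$.
\end{proof}

\section{Technical Results}

We used two standard facts about symmetric matrices. If $H\succeq M$, then the $i$-th smallest eigenvalue of $H$ is at least that of $M$. If $H\succ0$, then $\det(H\pm xx^\top)=(1\pm\norm x_{H^{-1}}^2)\det H$. We also used the following inequality.

\begin{lemma}[Gaussian concentration, {\citealp[Theorem~5.6]{blm}}]\label{lem:conc}
If $F:\R^d\to\R$ is $L$-Lipschitz for the Euclidean norm and $g\sim\cN(0,I_d)$, then for every $\beta\ge0$,
\[
\mathbb P\big(F(g)>\E F(g)+\beta L\big)\le e^{-\beta^2/2}.
\]
\end{lemma}

\end{document}
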